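# Input to State Stability of Clock-Driven Point-Foot Bipeds: Walking without Attitude or Contact Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Walking robots are often run by playing a time based reference through joint level PD controllers. Existing guarantees for this practice start from stable hybrid zero dynamics and treat the drift between clock and robot as a small disturbance. We show that a three-dimensional point-foot biped on rigid level ground needs neither hypothesis if its gait may be altered. Consider a periodic gait, however unstable, with three properties: the feet can be moved independently at touchdown, support can be passed back and forth with decaying rocking at one touchdown posture, and the next stance phase is linearly controllable up to its symmetry and conserved momentum. We prove that its configuration is approximated uniformly over a period by gaits that are locally exponentially input to state stable, at any prescribed rate, under PD control with constant, sufficiently high diagonal gains. The controller reads only the joint angles, the joint rates and a clock that is never reset. The new gaits respect the unilateral and friction constraints and contain a brief burst of extra touchdowns. Their joint speeds and torques are not bounded as the approximation is refined. The extra touchdowns matter: short symmetric steps with one touchdown each and bounded landing slope are unstable in the stiff limit unless the ratio of step width to step length lies in an explicit interval.

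## I. Introduction

Formal results on underactuated walking mostly use virtual constraints, which slave the joints to a measured phase variable and reduce stability to that of the hybrid zero dynamics (HZD) [18], [6], [3]. The phase variable depends on the attitude of the robot, and the controller switches at foot strike. Both are hard to measure, so implementations often replace the phase by time and track the joints with PD control.

Kolathaya, Reher and Ames [9], building on [8], analyzed this practice on the humanoid DURUS through input to state stability (ISS). They assume stable partial hybrid zero dynamics. The gap between PD control and feedback linearization, and the gap between time and phase, are inputs that are assumed to be small. Kolathaya [7] later proved ultimate boundedness under PD control itself, for a state based phase and stable HZD. These results leave open when a clock and a set of joint servos are enough to keep a biped walking.

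Examples show that they can be. Passive walkers have stable gaits [11], [4], although lateral balance is a known difficulty [10]. Open-loop stable motions of particular actuated models have been found by numerical optimization [12]. The timing of impacts stabilizes juggling [13] and spring-mass running [14], [5], and hybrid event shaping [20] turns this mechanism into an optimization method. To our knowledge, no existence theorem covers a general class of spatial multibody bipeds.

The main result of this paper, Theorem 1, is such a theorem for point feet. Under a kinematic rank condition, a rocking condition at one posture and a controllability condition on one phase, every gait is arbitrarily close in configuration to one that is locally exponentially ISS under stiff, clock-driven PD control. Nothing is assumed about the stability of the given gait. Theorem 2 shows that, in the stiff limit, short and narrow symmetric steps with bounded landing slope cannot be stabilized with only one touchdown per step.

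The construction inserts a short *shuffle* after one foot strike. Rocking between two point feet removes every perturbation except rotation about the line through the feet. Moving this line slightly and back, with different landing directions on the two lines, contracts area in the remaining two dimensions. One suitably loaded landing then makes both of them stable. The shuffle can be repeated many times before gravity has any effect. The use of impact timing as feedback comes from the work cited above, and the use of fast open-loop motion is in the spirit of vibrational control [2].

The result is local and assumes no limits on joint speed or torque. Our model has point feet and instantaneous exchange of support, so it does not include the flat feet and ankle springs of DURUS.

Section II recalls ISS. Section III gives the model and controller, and Section IV reduces stability to a $5\times5$ matrix. Section V proves the main theorem. Section VI treats single touchdowns and gives an example.

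## II. Preliminaries on Input to State Stability

We use a local, discrete time form of ISS. See [15] for the general theory and [16] for its relation to hybrid periodic orbits. Consider $X_{i+1}=\mathcal P(X_i,d_i)$ with $\mathcal P(0,0)=0$, where the $d_i$ lie in a normed space and $\|d\|=\sup_i\|d_i\|$. We write $\operatorname{spr}$ for the spectral radius.

**Definition 1.** The system is *e-ISS with rate* $\lambda\in(0,1)$ if there are $C,\delta>0$ such that $|X_0|\le\delta$ and $\|d\|\le\delta$ imply
$$|X_i|\le C\lambda^i|X_0|+C\|d\|\qquad(i\ge0).\tag{1}$$

**Lemma 1.** *Suppose that, near zero, $\mathcal P(\cdot,0)$ is $C^1$ and $|\mathcal P(X,d)-\mathcal P(X,0)|\le C\|d\|$. If $\operatorname{spr}D_X\mathcal P(0,0)<\lambda<1$, the system is e-ISS with rate $\lambda$.*

*Proof.* Choose a norm in which the Jacobian has norm less than $\lambda$. On a small ball, $|\mathcal P(X,d)|\le\lambda|X|+C'\|d\|$. The ball is invariant for small $\|d\|$, and iteration gives (1). ∎

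## III. Robot Walking Model and Control

### A. Hybrid walking model

The ground is a horizontal plane with upward normal $e_z$. The subscripts $h$ and $z$ denote horizontal and vertical parts. The configuration is $q=(x,R,s)$, where $x$ is the center of mass (COM), $R\in SO(3)$ is the torso attitude, and $s\in\mathbb R^m$ lists the joint coordinates, all actuated. The feet are the points $p_j=x+Rr_j(s)$, $j=0,1$, with Jacobians $E_j$.

Let $M$ be the total mass and $\omega$ the angular velocity of the torso. The kinetic energy is
$$\tfrac12\dot q^TD\dot q=\tfrac12M|\dot x|^2+\tfrac12h^TJ^{-1}h+\tfrac12\dot s^TD_s(s)\dot s,\qquad h=J(\omega+RA(s)\dot s).\tag{2}$$
Here $J=RJ_b(s)R^T$ and $h$ are the inertia and angular momentum about the COM. All data are smooth, and $J_b$ and $D_s$ are positive definite. Any tree of rigid links has this form.

**Stance.** While foot $j$ is fixed on the ground,
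$$D(q)\ddot q+H(q,\dot q)=Bu+E_j^TF+d,\tag{3}$$
where $H$ collects Coriolis and gravity terms, $u$ is the joint torque, $F$ is the ground force and $d$ is a disturbance. The friction cone is $\mathcal C=\{F:|F_h|<\mu F_z\}$, with $\mu>0$.

**Touchdown.** Put $W_{ij}=E_iD^{-1}E_j^T$. When foot $j$ lands with velocity $v$, it receives the plastic impulse $P$, and
$$P=-W_{jj}^{-1}v,\qquad \dot q^+=\dot q^-+D^{-1}E_j^TP.\tag{4}$$
The other foot $i$ leaves with velocity $W_{ij}P$. We call $v$ *admissible* at $q$ if $v_z<0$, $P\in\mathcal C$ and $(W_{ij}P)_z>0$. Admissibility is open in $(q,v)$ and is preserved by positive scaling of $v$.

Define $\Lambda(q)\dot q=(\dot x,h,\dot p_0,\dot p_1)\in\mathbb R^{12}$. A posture $q$ is *regular* if $\Lambda(q)$ is onto. This means that the joints can move the two feet independently at zero total momentum.

A *horizontal motion* is a horizontal translation composed with a rotation about the vertical.

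**Definition 2.** A *gait* of period $T$ is a solution of (3), (4) with $d=0$ and finitely many phases per period, such that:

1. it repeats after time $T$ up to a horizontal motion;
2. on each closed phase, $u$ is Lipschitz and $F\in\mathcal C$;
3. the swing foot is strictly above the ground in the interior of each phase;
4. every landing is admissible and occurs at a regular posture.

### B. Time based linear feedback law

Fix positive diagonal matrices $K_p,K_d$. The controller is
$$u=-k^2K_p\,(s-r(t))-kK_d\,(\dot s-\dot r(t)),\tag{5}$$
where $k>0$ is constant and $r$ is $C^1$ and $T$-periodic. It does not know which foot is on the ground.

For a gait of the closed loop, fix a time $t_0$ inside a phase. Let $X_i\in\mathbb R^{2m+5}$ be the deviation from the gait at time $t_0+iT$, modulo horizontal motions. The disturbance consists of the measurable generalized force $d$ in (3), acting on any coordinates, and of an extra generalized impulse at each touchdown. Both are measured in the metric $D^{-1}$, and $\|d\|$ is their supremum.

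The gait is *e-ISS with rate $\lambda$* if, for small $|X_0|$ and $\|d\|$, the solution exists for all later times, follows the same contact sequence, satisfies the friction and clearance constraints, and obeys (1).

## IV. Stability of Walking

### A. Locked variational equations

For stance on foot $j$ at the point $a$, let
$$c=x-a,\qquad I=J+M(|c|^2\mathbf 1-cc^T),\qquad \sigma=h+Mc\times\dot x.$$
Thus $I$ and $\sigma$ are the inertia and angular momentum about $a$. With $d=0$, (3) takes the form
$$\omega=I^{-1}\sigma-RA_j(s)\dot s,\qquad \dot\sigma=-Mg\,c\times e_z,\qquad \ddot s=D_j(s)^{-1}u+H_j(R,\sigma,s,\dot s),\tag{6}$$
with smooth $A_j,H_j$ and a positive definite Schur complement $D_j$. In particular, $\sigma_z$ is conserved in stance.

Solutions will be compared at equal clock times. If a variation rotates the torso by the vector $\vartheta$, set
$$\xi=\vartheta+RA_j\delta s,\qquad \pi=\delta\sigma-\xi\times\sigma.$$
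Then $I\xi$ is the angular momentum about $a$ of $\delta q$, read as a velocity.

**Lemma 2.** *(i) In stance, up to terms linear in $\delta s$ whose coefficients depend only on the gait,*
$$\dot\xi=I^{-1}\pi,\qquad \dot\pi=\sigma\times I^{-1}\pi+Mg\,c\times(\xi\times e_z).\tag{7}$$

*(ii) Let support pass from $a$ to $b=a+\ell$ with landing velocity $v$. The linear map from the pre-impact variation to $(\xi^+,\pi^+,\delta s^+)$ depends only on the pre-impact state and ground force $F^-$. If $\delta s=\delta\dot s=0$ before impact, then, with $\Delta t=(\xi\times\ell)_z/|v_z|$,*
$$\begin{aligned}\xi^+&=\xi-M(I^+)^{-1}(c^+\times v)\,\Delta t,\\ \pi^+&=\pi-M\ell\times\big((I^-)^{-1}\pi\times c^-\big)-(\ell\times F^-+Mv\times\dot x^-)\,\Delta t-(\xi^+-\xi)\times\sigma^+.\end{aligned}\tag{8}$$

*Proof.* (i) Vary the first equation of (6) and use $\delta\omega=\dot\vartheta+\vartheta\times\omega$. This gives
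$$\dot\vartheta=I^{-1}(\delta\sigma-\vartheta\times\sigma)-RA_j\delta\dot s+O(|\delta s|),$$
and the $\delta\dot s$ term cancels in $\dot\xi$. Also $\delta\dot\sigma=-Mg(\xi\times c)\times e_z+O(|\delta s|)$. Differentiating $\pi$ and applying the Jacobi identity yields (7).

(ii) This is a saltation computation [1]. The landing of foot $j$ is delayed by $\Delta t=(\delta p_j)_z/|v_z|$, so
$$\delta q^+=\delta q^--D^{-1}E_j^TP\,\Delta t.$$
The angular momentum about the moving foot, $\sigma_b=\sigma-M(p_j-a)\times\dot x$, is continuous through the impact. Its derivative is $-Mg\,c^+\times e_z$ just after the impact. Just before, it has the additional terms $-\ell\times F^--Mv\times\dot x^-$. Hence
$$\delta\sigma^+=\delta\sigma_b-(\ell\times F^-+Mv\times\dot x^-)\,\Delta t.$$
These two formulas prove the first assertion.

Let $\delta s=\delta\dot s=0$. The variation is then a rotation $\xi$ of the whole state about $a$, together with an extra angular velocity $(I^-)^{-1}\pi$ about $a$. Therefore
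$$\delta\sigma_b=\xi\times\sigma^++\pi-M\ell\times\big((I^-)^{-1}\pi\times c^-\big),$$
which gives $\pi^+$.

The new contact point is shifted horizontally by $\xi\times\ell+v\Delta t$. Once this translation is removed, $\delta q^+$ is the sum of the rotation $\xi$ about $b$, the translation $-v\Delta t$, and $-D^{-1}E_j^TP\Delta t$. Their angular momenta about $b$ are $I^+\xi$, $-Mc^+\times v\,\Delta t$ and $0$. This gives $\xi^+$. ∎

### B. Periodic orbits and Poincaré maps

The change of heading $(\xi,\pi)=(e_z,0)$ is fixed by (7) and (8), so both act on $Y=(\xi_h,\pi)\in\mathbb R^5$. Compose them over one period and undo the net rotation of the gait. We call the resulting $5\times5$ matrix $\mathcal M$ the *locked monodromy*. Its spectrum does not depend on $t_0$. The next lemma identifies it as the stiff limit of PD control.

**Lemma 3.** *Let $\mathcal G$ be a gait such that $1$ is not an eigenvalue of $\mathcal M$, and let $\varepsilon>0$. For every sufficiently large $k$ there is a reference $r$ for which the closed loop (3)–(5) has a gait $\mathcal G'$ of the same period, such that:*

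1. *its configuration is within $\varepsilon$ of that of $\mathcal G$ throughout a period;*
2. *its peak ground force exceeds that of $\mathcal G$ by less than $\varepsilon$;*
3. *the period map is $C^1$ near $\mathcal G'$, and its Jacobian in the coordinates $(Y,\delta s,\delta\dot s)$ is within $\varepsilon$ of $\operatorname{diag}(\mathcal M,0)$.*

The proof is in the Appendix. It must deal with the fact that joint rates jump at times which the controller does not know, a difficulty also studied in [19].

## V. ISS of Hybrid Periodic Orbits

**Rigid velocity fields.** Let $\mathfrak g$ be the six-dimensional space of fields $Z(a)=Z(x)+\omega_Z\times(a-x)$, and let $\mathfrak g_a$ consist of those that vanish at $a$. Each posture defines the inner product
$$\langle Z,Z'\rangle=MZ(x)\cdot Z'(x)+\omega_Z^TJ\omega_{Z'}.$$
For $Z'\in\mathfrak g_a$, this is the scalar product of $\omega_{Z'}$ with the angular momentum of $Z$ about $a$.

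Let $Z_z$ denote the vertical component of $Z$, restricted to the ground. It is an affine function. Every affine function on the ground equals $Z_z$ for exactly one $Z$ that is vertical on the ground.

Suppose foot $j$ is on the ground at $b$, and compute $c$ and $I$ about $b$. Define
$$U_j(v)(a)=-v+MI^{-1}(c\times v)\times(a-b),\qquad \kappa_j(v)=U_j(v)_z/|v_z|.\tag{9}$$
The field $U_j(v)$ equals $-v$ at $b$ and has no angular momentum about $b$. It is the velocity jump that the landing would cause with the joints locked, and $v\mapsto U_j(v)$ is a linear bijection onto $\mathfrak g_b^\perp$.

For $v_z<0$ we have $\kappa_j(v)(b)=1$. Let $\gamma_j(v)$ be the value of $\kappa_j(v)$ at the other foot. For the locked robot, it is the vertical velocity imparted to that foot per unit of vertical landing speed.

**Assumption 1 (rocking).** At one touchdown, say at $t=0$ and posture $q^0$, foot $1$ lands at $a_1$, foot $0$ leaves $a_0\ne a_1$, and the COM is above the ground. There are admissible landing velocities $v_0,v_1$ for the two feet at $q^0$ with $|\gamma_0(v_0)\gamma_1(v_1)|<1$.

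**Assumption 2 (controllability).** On the phase that starts at this touchdown, the linearization of (6) along the gait is controllable, when taken modulo horizontal motions and restricted to the level set of $\sigma_z$.

The velocities $v_0,v_1$ need not occur in the gait. Remark 1 gives a simple sufficient condition for them to exist.

### A. Main theorem

**Theorem 1.** *Let $\mathcal G$ be a gait satisfying Assumptions 1 and 2. Let $K_p,K_d$ be positive diagonal matrices, $\varepsilon>0$ and $\lambda\in(0,1)$. For every sufficiently large $k$ there is a reference $r$ for which the closed loop (3)–(5) has a gait $\mathcal G'$ of the same period, such that:*

1. *the configuration of $\mathcal G'$ is within $\varepsilon$ of that of $\mathcal G$ throughout a period;*
2. *its peak ground force exceeds that of $\mathcal G$ by less than $\varepsilon$;*
3. *$\mathcal G'$ is e-ISS with rate $\lambda$.*

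The proof uses three further lemmas. The first says that the landing direction always has an effect.

**Lemma 4.** *Let the feet be on the ground at $a_0\neq a_1$, with the COM above the ground. Let $\psi$ be a nonzero linear functional on the affine functions. Then $v\mapsto\psi(U_j(v)_z)$ is not identically zero for at least one $j$.*

*Proof.* Define $Z\in\mathfrak g$ by $\langle Z,Z'\rangle=\psi(Z'_z)$. If both maps vanish, then $Z$ is orthogonal to $\mathfrak g_{a_0}^\perp$ and to $\mathfrak g_{a_1}^\perp$. So $Z$ is a rotation about the line through the feet. Taking for $Z'$ the horizontal translations shows that $Z(x)$ is vertical. Since $x$ is above the ground, $Z=0$, and so $\psi=0$. ∎

**Remark 1.** The velocities in Assumption 1 exist whenever each foot can land admissibly along the line from the COM to that foot. Indeed, $v\parallel c$ gives $\gamma_j=1$, and $\gamma_j$ is affine in $v/|v_z|$. By Lemma 4 with $\psi(z)=z(a_0)-z(a_1)$, one of the $\gamma_j$ is not constant. A small change of direction therefore gives $0<\gamma_0\gamma_1<1$.

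**Shuffles.** Work in a chart of regular postures around $q^0$, and let
$$G=D^{-1}\Lambda^T(\Lambda D^{-1}\Lambda^T)^{-1}.$$
Let $n$ be a horizontal unit normal to $a_1-a_0$. Put $V_0=G(0,0,n,0)$ and $V_1=G(0,0,0,n)$. The flow of $V_j$ moves foot $j$ along $n$ and fixes the COM and the other foot. We call a motion along $V_j$ a *shift*.

A *shuffle* is a list of an even number of phases with alternating stance foot, starting on foot $1$ at $q^0$. Phase $i$, with swing foot $j$, has:

- a duration $T_i>0$ and a load $f_i>0$;
- a posture path $\bar q_i(t')$, $0\le t'\le T_i$, solving $d\bar q_i/dt'=w_i(t')V_j(\bar q_i)$, where $w_i$ is smooth and vanishes near both ends;
- a landing velocity $v^{(i)}$ that is admissible at $\bar q_i(T_i)$.

The paths join continuously. The shifts are undone in reverse order, so their composition is the identity map near $q^0$.

The *matrix of the shuffle* acts on $Y$. It is obtained by composing, along the paths $\bar q_i$, the equations
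$$d\xi/dt'=I^{-1}\pi,\qquad d\pi/dt'=0\tag{10}$$
and the jumps
$$\xi^+=\xi-M(I^+)^{-1}(c^+\times v)\Delta t,\qquad \pi^+=\pi-M\ell\times\big((I^-)^{-1}\pi\times c^-\big)-f(\ell\times e_z)\Delta t.\tag{11}$$
Here $v=v^{(i)}$, $f=f_i$ and $\Delta t=(\xi\times\ell)_z/|v_z|$. A shuffle is only a pattern at this point. Lemma 6 will turn it into a motion.

**Lemma 5.** *Under Assumption 1, every neighborhood of $q^0$ contains a shuffle whose matrix has spectral radius less than one.*

*Proof.* The matrix depends continuously on the durations and loads, including at zero. We may therefore allow zero durations, zero loads and convergent infinite products. A finite shuffle with positive data is recovered at the end by approximation.

*Step 1: geometric form.* In stance at $a$, represent $\xi_h$ by the affine function $z=(\xi\times(\,\cdot-a))_z$. Represent $\pi$ by the field $Z=I^{-1}\pi\times(\,\cdot-a)\in\mathfrak g_a$. By (9) and (11), a landing of foot $j$ at $b$ acts as
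$$z^+=z-z(b)\,\kappa_j(v),\tag{12}$$
$$\langle Z^+,Z'\rangle=\langle Z,Z'\rangle+\frac{f}{|v_z|}\,z(b)\,Z'_z(a)\qquad(Z'\in\mathfrak g_b).\tag{13}$$
For $f=0$, $Z^+$ is the orthogonal projection of $Z$ onto $\mathfrak g_b$. Waiting for unit time at a fixed posture adds $Z_z$ to $z$.

A shift of zero duration fixes $z$ and $\pi$, and hence fixes $\langle Z,Z'\rangle$ for $Z'\in\mathfrak g_a$. A general $Z'$ is an element of $\mathfrak g_a$ plus the translation $Z'(a)$. So a shift of length $O(\rho)$ changes $\langle Z,Z'\rangle$ by
$$O\big(\rho\,|Z|\,|Z'(a)|\big).\tag{14}$$

*Step 2: rocking.* Let $L$ be the field that is vertical on the ground with $L_z(a)=n\cdot(a-a_0)$. It spans $\mathfrak g_{a_0}\cap\mathfrak g_{a_1}$. Since $\gamma_0\gamma_1\ne1$, the functions $L_z,\kappa_0(v_0),\kappa_1(v_1)$ are a basis of the affine functions. Let $\psi$ be the coefficient of $L_z$ in this basis.

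By *rocking* we mean landing alternately on the two feet, indefinitely, with zero durations and loads. By (12), $\psi(z)$ is unchanged. The value of $z$ at the stance foot is zero, and its value at the swing foot is multiplied by $\gamma_0\gamma_1$ in each round trip. The field $Z$ undergoes alternating orthogonal projections, which converge to the projection onto the intersection of their ranges [17]. Thus rocking acts as
$$z\mapsto\psi(z)L_z,\qquad Z\mapsto\frac{\langle Z,L\rangle}{\langle L,L\rangle}L.\tag{15}$$

*Step 3: a second line.* By Lemma 4, there is a pair $(v_0',v_1')$, as close as we like to $(v_0,v_1)$, with $\psi(\kappa_j(v_j'))\ne0$ for some $j$. This pair also satisfies Assumption 1, and its functional $\psi'$ differs from $\psi$.

For $o_0,o_1>0$, let $Q$ be the field that is vertical on the ground, with $Q_z$ constant along $n$ and $Q_z(a_j)=o_j$. These functions $Q_z$, together with $L_z$, span the affine functions. Since $\psi'(L_z)=\psi(L_z)$, we can choose $o_0,o_1>0$ with $\psi'(Q_z)\ne\psi(Q_z)$. After exchanging the two pairs if necessary,
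$$\psi'(Q_z)<\psi(Q_z).\tag{16}$$

For small $\rho>0$, put $a_j'=a_j+\rho o_jn$ and $L'=L-\rho Q$. Then $L'$ vanishes at $a_0'$ and $a_1'$. Consider the following sequence, in which all durations and loads not mentioned are zero.

- (a) Wait for unit time.
- (b) Shift foot $0$ to $a_0'$ and land on it with velocity $v_0'$ and load $f$.
- (c) Shift foot $1$ to $a_1'$. Rock with velocities $v_1',v_0'$, ending on foot $0$.
- (d) Shift foot $1$ back to $a_1$ and land on it with velocity $v_1$.
- (e) Shift foot $0$ back to $a_0$. Rock with velocities $v_0,v_1$, ending on foot $1$.

All postures are within $O(\rho)$ of $q^0$. Hence the landings are admissible, and the rocking in (c) converges. By (15), the matrix of the sequence maps $\mathbb R^5$ into the plane
$$z=\varphi L_z,\qquad Z=\theta L/\langle L,L\rangle.$$
It suffices to compute its action on $(\varphi,\theta)$. Step (a) adds $\theta/\langle L,L\rangle$ to $\varphi$. We now follow a point $(\varphi,\theta)$ through (b)–(e).

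*Step 4: the tilt.* Write $z=\varphi L'_z+\rho\varphi Q_z$. Landings at $a_0'$ and $a_1'$ fix the first term. The function $\kappa_0$ used in (b) is within $O(\rho)$ of $\kappa_0(v_0')$ at $q^0$, and the functional for the rocking in (c) is within $O(\rho)$ of $\psi'$. So after (c),
$$z=\big(1+\rho\psi'(Q_z)+O(\rho^2)\big)\varphi L'_z.$$
In the same way, (d) and (e) take $L'_z=L_z-\rho Q_z$ to $(1-\rho\psi(Q_z)+O(\rho^2))L_z$. Thus $\varphi\mapsto\alpha\varphi$, where
$$\alpha=1+\rho\big(\psi'(Q_z)-\psi(Q_z)\big)+O(\rho^2).$$

*Step 5: the momentum.* Put $c_*=\langle L,Q\rangle/\langle L,L\rangle$ at $q^0$. Before (b), $\langle Z,L'\rangle=(1-\rho c_*)\theta$. Since $|L'(a_1)|=\rho o_1$, the shift in (b) changes this by $O(\rho^2)\theta$, by (14).

At the landing in (b), $z(a_0')=\rho o_0\varphi$ and $L'_z(a_1)=-\rho o_1$. Step (c) preserves $\langle Z,L'\rangle$, because $L'$ vanishes at both contact points. By (13), after (c) we have $Z=\theta'L'/\langle L',L'\rangle$ with
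$$\theta'=\big(1-\rho c_*+O(\rho^2)\big)\theta-\frac{f\rho^2o_0o_1}{|(v_0')_z|}\,\varphi.$$

At this point $\langle Z,L\rangle=(1+\rho c_*+O(\rho^2))\theta'$. The shift in (d) changes this by $O(\rho^2)\theta'$, and the remaining operations preserve it. The terms of first order in $\rho$ cancel, and
$$\theta\mapsto\beta\theta-f\beta_1\varphi,\qquad \beta=1+O(\rho^2),\quad\beta_1>0.$$
The numbers $\alpha,\beta,\beta_1$ do not depend on $f$.

*Step 6: the spectrum.* On the plane, the sequence has the matrix
$$\begin{bmatrix}\alpha&0\\-f\beta_1&\beta\end{bmatrix}\begin{bmatrix}1&\langle L,L\rangle^{-1}\\0&1\end{bmatrix}.$$
By (16), its determinant $\alpha\beta$ lies in $(0,1)$ for small $\rho$. Its trace vanishes for
$$f=(\alpha+\beta)\langle L,L\rangle/\beta_1,$$
which is positive. The spectral radius is then $\sqrt{\alpha\beta}<1$.

Finally, truncate both rockings after sufficiently many round trips. Then replace the zero durations and loads by sufficiently small positive ones. ∎

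**Lemma 6.** *Under Assumptions 1 and 2, for each $\varepsilon>0$ and all small $\tau>0$ there is a gait $\mathcal G_\tau$ of period $T$ satisfying conclusions 1 and 2 of Theorem 1. The spectral radius of its locked monodromy tends to zero as $\tau\to0$.*

*Proof.* Let $(q^*,u^*)$ be the given gait. Fix a shuffle from Lemma 5 that stays within $\varepsilon/2$ of $q^0$. Starting from the post-impact state at $t=0$, we perform it $N_\tau=\lfloor\tau^{-1/2}\rfloor$ times, with phase $i$ lasting $\tau T_i$. This takes time $O(\sqrt\tau)$. Constants below may depend on the shuffle but not on $\tau$.

*Step 1: the motion.* In a phase with contact point $a$ and swing foot $j$, let $t'$ be the elapsed time divided by $\tau$. Let $P$ be the impulse that started the phase, and $v^{\rm off}$ the resulting lift-off velocity. Prescribe
$$F(t)=f_ie_z+\phi(t)\,(P_ze_z-P_h),\tag{17}$$
$$p_j(t)=p_j(\bar q_i(t'))+\frac{\tau\,t'(T_i-t')}{T_i^2}\Big((T_i-t')\,v^{\rm off}-t'\,\tau v^{(i)}\Big).\tag{18}$$
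Here $\phi\ge0$ is a fixed smooth bump, rescaled to have support inside the phase and unit integral. In the very first phase, the bump term is omitted.

If the preceding landing is admissible, then $F\in\mathcal C$. The swing foot starts with velocity $v^{\rm off}$, stays strictly above the ground, and lands with velocity $\tau v^{(i)}$.

Determine $x$ and $h$ from the momentum balance
$$M\ddot x=F-Mge_z,\qquad \dot h=(a-x)\times F,$$
and determine $q$ from
$$\dot q=G(q)\,(\dot x,h,\dot p_0,\dot p_1)+\big(\mathbf 1-G(q)\Lambda(q)\big)\,\dot q^*(0^+).\tag{19}$$
Since $\Lambda G=\mathbf 1$, the curve $q$ has the prescribed COM, angular momentum and feet. Its initial velocity is $\dot q^*(0^+)$.

By the momentum balance, $D\ddot q+H$ minus the generalized ground force annihilates all rigid motions. It therefore equals $Bu$ for a smooth torque $u$, so (3) holds. At a touchdown, add $\Lambda D^{-1}E_j^TP$ to $(\dot x,h,\dot p_0,\dot p_1)$. Since $E_j$ is a block of $\Lambda$, we have $G\Lambda D^{-1}E_j^T=D^{-1}E_j^T$. Hence the velocity (19) jumps exactly as in (4).

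*Step 2: estimates.* As long as $q$ stays near the paths $\bar q_i$, the new landings are admissible and their impulses are $O(\tau)$. Then $F=O(1)$, and $\dot x$ and $h$ stay within $O(\sqrt\tau)$ of their initial values. Equation (19) becomes
$$dq/dt'=w_i(t')V_j(q)+O(\tau).$$
By Gronwall's inequality, during one shuffle $q$ stays within $O(\tau)$ of the solution that has the same initial point and no error term. That solution returns exactly to its initial point. So the errors of successive shuffles add, and
$$q-\bar q_i=O(N_\tau\tau)=O(\sqrt\tau).$$
For small $\tau$ the construction therefore continues through all $N_\tau$ shuffles.

Multiplying all $f_i$ and $v^{(i)}$ by one positive constant leaves (11) unchanged and scales down the bound on (17). We may thus assume that the forces (17) are below the peak force of $\mathcal G$.

*Step 3: return to the gait.* The robot now stands on foot $1$ at $a_1$. For a further time $\tau$, use (19) with $F=f_1e_z$, and move $\dot p_0$ linearly from its lift-off value to $\dot p_0^*(0^+)$. The swing foot keeps rising, and the state ends within $O(\sqrt\tau)$ of that of $\mathcal G$.

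Next interpolate the torque linearly to $u^*$, over an interval so short that this estimate persists. The force stays in $\mathcal C$ if the interval is short enough, because $F$ is affine in $u$ and $\mathcal C$ is open and convex.

In every phase whose contact point is not $a_1$, (17) cancels the horizontal part of the initial impulse. Vertical forces, and forces applied at $a_1$, have no vertical moment about $a_1$. So $\sigma_z$ about $a_1$ has exactly its value on $\mathcal G$.

By continuity of the Gramian, Assumption 2 also holds on a compact interval $[t_1,t_2]$ inside the original phase. There are then finitely many smooth torque variations, supported in $(t_1,t_2)$, whose endpoint map is a submersion onto the level set of $\sigma_z$ modulo horizontal motions. By the implicit function theorem, a combination of size $O(\sqrt\tau)$ returns the robot at time $t_2$ to $\mathcal G$, up to a horizontal motion of that size.

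The friction constraint persists because it is strict. The swing foot rises for a time independent of $\tau$, and afterwards is close to its path on $\mathcal G$. Following $\mathcal G$ for the rest of the period gives a gait $\mathcal G_\tau$ that satisfies conclusions 1 and 2.

*Step 4: the monodromy.* During the shuffles, write (7) and (8) in the time $t'$ and the variables $(\xi,\tau\pi)$. The quantities $\sigma$ and $\dot x$ are bounded, each landing velocity is $\tau v^{(i)}$, and each pre-impact force is $f_ie_z$. The equations therefore become (10) and (11), up to errors $O(\sqrt\tau)$.

Choose a norm in which the matrix of the shuffle has norm less than some $\lambda_0<1$. For small $\tau$, each of the $N_\tau$ repetitions has norm at most $\lambda_0$. In the original variables, their product has norm at most
$$C\tau^{-1}\lambda_0^{N_\tau}\longrightarrow0.$$
The factor contributed by the rest of the period is bounded uniformly in $\tau$. ∎

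### B. Proof of main theorem

*Proof of Theorem 1.* Apply Lemma 6 with $\varepsilon/2$. Fix $\tau$ so that the locked monodromy of $\mathcal G_\tau$ has spectral radius less than $\lambda$. Apply Lemma 3 to $\mathcal G_\tau$ with a sufficiently small tolerance. For every large $k$, this gives a reference and a closed loop gait $\mathcal G'$ that satisfies conclusions 1 and 2. The Jacobian of its period map has spectral radius less than $\lambda$.

The closed loop vector fields are continuous in time and smooth in the state. The gait $\mathcal G'$ has finitely many touchdowns per period, its landings and lift-offs are transversal, and its remaining contact constraints are strict. So, for small $X$ and $d$, the disturbed solution follows the same contact sequence for one period and satisfies those constraints.

By Gronwall's inequality, the disturbance changes the state by $O(\|d\|)$ in each phase. By transversality, it changes each touchdown time and each post-impact state by $O(\|d\|)$. Hence $|\mathcal P(X,d)-\mathcal P(X,0)|\le C\|d\|$, and Lemma 1 gives conclusion 3. ∎

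**Remark 2.** The signal $k^2K_pr+kK_d\dot r$ constructed in the Appendix is Lipschitz. A small bounded error in the clock is therefore a small bounded torque disturbance, and is covered by the theorem. The robot stays synchronized with the clock as a consequence of stability.

## VI. Results and Conclusions

**One touchdown per step.** We now show that the extra touchdowns cannot always be replaced by a better choice of landing velocity and load.

Consider a left-right symmetric robot walking along the first coordinate axis, with horizontal components labeled $x,y$. Call a gait *simple* if it has one touchdown per step, a nonzero step vector $\ell$, and each step is a translated mirror image of the previous one in the $xz$-plane.

**Theorem 2.** *Consider a sequence of simple gaits with step time $T_s$. Suppose that, uniformly over a step,*
$$c\to z_ce_z,\qquad J\to\operatorname{diag}(J_x,J_y,J_z),\qquad\sigma\to0,$$
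*with $z_c,J_x,J_y,J_z>0$. Suppose that $\dot x$ and the landing slopes $|v|/|v_z|$ are bounded, and that $|\ell_y/\ell_x|\to\varpi\in[0,\infty]$. For $i=x,y$ put*
$$\omega_i=\sqrt{\frac{Mgz_c}{J_i+Mz_c^2}},\qquad C_i=\cosh\omega_iT_s,\qquad S_i=\sinh\omega_iT_s.$$
*Then $\liminf\operatorname{spr}\mathcal M>1$ unless*
$$\frac{C_x-1}{C_y+1}\ \le\ \varpi\sqrt{\frac{\omega_xS_x}{\omega_yS_y}}\ \le\ \frac{C_x+1}{C_y-1}.\tag{20}$$

*Proof.* The matrix $\mathcal M$ is the square of the step matrix. The latter consists of a touchdown, a stance phase and the reflection, which acts on $\xi$ and $\pi$ by $\operatorname{diag}(-1,1,-1)$. Suppose that $\liminf\operatorname{spr}\mathcal M\le1$. Along a subsequence, the characteristic polynomials of the step matrices converge to one whose roots lie in the closed unit disc.

By (7), stance followed by reflection converges to a block diagonal matrix. Its blocks are $-\Phi_x$ on $(\xi_x,\pi_x)$, $\Phi_y$ on $(\xi_y,\pi_y)$, and $-1$ on $\pi_z$. Here
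$$\det\Phi_i=1,\qquad\operatorname{tr}\Phi_i=2C_i,\qquad(\Phi_i)_{12}=\frac{\omega_iS_i}{Mgz_c}.$$

Since $\ell=c^--c^+\to0$, the map (8) is the identity, plus $o(1)$, plus the rank one term
$$\Delta\pi=-\Gamma\,(n+\mu'e_z)(n\cdot\xi),\qquad n=\frac{\ell\times e_z}{|\ell|},\quad\Gamma=\frac{|\ell|^2F_z^-}{|v_z|},\quad|\mu'|\le\mu.$$
Pass to a subsequence on which $n$ and $\mu'$ converge. The characteristic polynomial has the form $\chi_0+\Gamma\chi_1$, where $\chi_0$ and $\chi_1$ converge.

To find their limits, use the rank one determinant formula and the identity
$$(\zeta-\Phi_i)^{-1}\Phi_i=\frac{\zeta\Phi_i-\mathbf 1}{\zeta^2-2C_i\zeta+1}.$$
Put $w=(\zeta+\zeta^{-1})/2$ and $g_i=n_i^2\omega_iS_i/(Mgz_c)$. For fixed $\Gamma$, the limit is $(\zeta+1)\zeta^2\,\Theta(w)$, where
$$\Theta(w)=4(w-C_y)(w+C_x)+2\Gamma g_y(w+C_x)-2\Gamma g_x(w-C_y).$$
The coefficient of $\Gamma$ is a nonzero polynomial. Hence $\Gamma$ is bounded along the subsequence, and we may assume that it converges.

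The roots of $\zeta^2\Theta(w)$ come in pairs $\zeta,\zeta^{-1}$, so they all lie on the unit circle. Thus $\Theta(w)=4(w-w_1)(w-w_2)$ with $w_1,w_2\in[-1,1]$. Evaluating at $-C_x$ and at $C_y$ shows that $g_x,g_y>0$ and
$$\varpi^2\,\frac{\omega_xS_x}{\omega_yS_y}=\frac{g_x}{g_y}=\frac{C_x+w_1}{C_y-w_1}\cdot\frac{C_x+w_2}{C_y-w_2}.$$
Each factor on the right lies between the two bounds in (20). ∎

For $\omega_x=\omega_y=\omega$, condition (20) reads
$$\tanh^2(\omega T_s/2)\le\varpi\le\coth^2(\omega T_s/2).$$
With $\omega=3\ \mathrm{s}^{-1}$ and $T_s=0.5$ s, a short step must be at least about $0.40$ times as wide as it is long. We do not claim that (20) is sufficient for stability.

**Example.** Take a rigid torso with $J=J_0\mathbf 1$ and two Cartesian legs, $p_j=x+Rs_j$ with $s_j\in\mathbb R^3$. Let the legs have only drive inertia, so that $A=0$ and $D_s=m_0\mathbf 1$. For a radial impulse $P\parallel c^+$ we have
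$$W_{jj}P=(M^{-1}+m_0^{-1})P,\qquad W_{ij}P=P/M\quad(i\ne j).$$
Every posture is regular, and radial landings are admissible when $c^+$ is nearly vertical.

Set $R=\mathbf 1$, $F=Mgc/z_c$, $P=\eta Mc^+$ and $\ell=\eta(1,\pm\varpi,0)$, with $\eta>0$ small. Then $h=0$, and
$$\ddot c=gc/z_c-ge_z,\qquad c^+=c^--\ell,\qquad\dot c^+=\dot c^-+\eta c^+.$$
The step map followed by reflection is affine, and it is hyperbolic at $\eta=0$. It therefore has a fixed point tending to $(z_ce_z,0)$. Moving the swing foot along a cubic arc with the required end velocities gives a simple gait.

Assumption 1 holds by Remark 1. For Assumption 2, take $\ddot c$ and the swing foot acceleration as inputs. At $\eta=0$, the swing foot and $\delta c_z$ are double integrators. The remaining variables satisfy
$$\frac{d}{dt}\big(J_0\vartheta_h+Mz_c\,e_z\times\delta c\big)=\delta\sigma_h,\qquad\delta\dot\sigma_h=-Mg\,\delta c\times e_z,$$
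and form two chains of four integrators. This system is controllable, and controllability persists for small $\eta$.

So Theorem 1 applies to these gaits. Near $c=z_ce_z$, the matrix $W_{jj}$ is nearly diagonal, so friction bounds the slope of every admissible landing. If $\varpi<\tanh^2(\omega T_s/2)$, Theorem 2 then shows that these gaits have unstable locked monodromy for small $\eta$. The same holds for every family of simple gaits of this robot with the same limits and bounded COM velocity, whatever its landing velocities and loads.

**Conclusions.** For point-foot gaits satisfying Assumptions 1 and 2, constant joint servos and a clock suffice for local input to state stability, after an arbitrarily small change of configuration. Stable zero dynamics are not required, and the controller senses neither attitude nor contact.

The reference is computed from the model. Joint speeds and torques grow without bound as the shuffle is compressed. We give no uniform estimate of the number of touchdowns, the gain, the basin of attraction or the tolerated disturbance. The best stability margin under given actuator limits, and the least number of touchdowns needed, remain open.

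## Appendix: PD Tracking through Impacts

*Proof of Lemma 3.* Write (5) as
$$u=\nu(t)-k^2K_ps-kK_d\dot s,\qquad \nu=k^2K_pr+kK_d\dot r.$$
Every continuous $T$-periodic $\nu$ comes from a unique $C^1$, $T$-periodic $r$, so it suffices to construct $\nu$. The gait $(q^*,u^*)$ is produced by
$$\nu^*=u^*+k^2K_ps^*+kK_d\dot s^*.$$
However, $\nu^*$ jumps by $O(k)$ at the touchdown times $t_i$.

*Step 1: the value at touchdown.* At a given state, the stance force on foot $j$ is affine in $\nu$, with linear part $-W_{jj}^{-1}E_jD^{-1}B$. The range of $D^{-1}B$ is the space of velocities with $\dot x=0$ and $h=0$. By regularity, $(E_0,E_1)$ maps this space onto $\mathbb R^6$.

Hence there is a single value $\nu_i$ that produces the gait's ground force at both the pre-impact and the post-impact state. It can be chosen with $\nu_i-\nu^*(t_i^\pm)=O(k)$.

Let $\mathcal M_k$ be the product over one period, modulo horizontal motions, of two kinds of factors. These are the closed loop variational flows along $\mathcal G$ with input $\nu^*$, and the saltation matrices [1] computed with the input $\nu_i$ on both sides of each impact.

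*Step 2: the limit of $\mathcal M_k$.* Put $e=(\delta s,\delta\dot s/k)$. By (6), in each phase
$$\dot e=k\mathcal A(t)e+O(|e|+|Y|/k),\qquad\mathcal A=\begin{bmatrix}0&\mathbf 1\\-D_j^{-1}K_p&-D_j^{-1}K_d\end{bmatrix}.$$
The matrix $\mathcal A(t)$ is $C^1$ in $t$. It is Hurwitz because $D_j$, $K_p$ and $K_d$ are positive definite. Use the solution of its Lyapunov equation as a Lyapunov function. For large $k$, with $t$ measured from the start of the phase, this gives
$$|e(t)|\le C\exp(-kt/C)\,|e(0)|+Ck^{-2}\sup|Y|.$$

By Lemma 2(i), $Y$ solves (7) with a forcing term $O(|e|)$. For bounded $(Y(0),e(0))$ it follows that $\sup|Y|=O(1)$ and $\int|e|\,dt=O(1/k)$. At the end of the phase, $Y$ is therefore within $O(1/k)$ of the solution of (7), and $k|e|=O(1/k)$. In particular, both $\delta s$ and $\delta\dot s$ tend to zero there.

At a touchdown, $Y^+$ and $\delta s^+$ are linear functions of $(Y,\delta s,\delta\dot s)^-$. By Lemma 2(ii) and the choice of $\nu_i$, these functions do not depend on $k$. The accelerations on both sides are $O(k)$, so $\delta\dot s^+=O(k)$. Thus $(Y^+,e^+)$ is again bounded. Induction over the phases gives
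$$\mathcal M_k\to\operatorname{diag}(\mathcal M,0)\qquad(k\to\infty).$$

*Step 3: a continuous input.* Fix a large $k$, so that $\mathcal M_k-\mathbf 1$ is invertible. Constants may now depend on $k$. Choose a smooth $\chi$ that equals $1$ on $[0,\frac12]$, vanishes on $[1,\infty)$, and has $\int_0^1\chi=0$. For small $\delta>0$, set
$$\nu^\delta(t)=\nu^*(t)+\big(\nu_i-\nu^*(t_i^\pm)\big)\,\chi(|t-t_i|/\delta)\qquad\text{for }0\le\pm(t-t_i)\le\delta,$$
and $\nu^\delta=\nu^*$ elsewhere. This input is Lipschitz and is bounded uniformly in $\delta$. It equals $\nu_i+O(\delta)$ for $|t-t_i|\le\delta/2$.

Let $\mathcal P_\delta$ be its period map, in coordinates $X$ centered on $\mathcal G$. Consider $|X|\le c_0\delta$, where $c_0$ is a small constant.

On each half of a window, the state varies by $O(\delta)$. The added input has mean zero there, so its net effect on the state is $O(\delta^2)$. Use this estimate, transversality and the boundedness of the vector fields at each touchdown in turn. It follows that all touchdown times, and all states outside the windows, are within $O(|X|+\delta^2)$ of their values on $\mathcal G$.

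For small $c_0$ and $\delta$, each touchdown therefore occurs within $\delta/2$ of $t_i$. The map $\mathcal P_\delta$ is then $C^1$ on the ball, and its saltation matrices and variational flows are within $O(\delta)$ of those defining $\mathcal M_k$. Thus
$$\mathcal P_\delta(0)=O(\delta^2),\qquad D\mathcal P_\delta(X)=\mathcal M_k+O(\delta)\quad(|X|\le c_0\delta).$$
For small $\delta$, the map
$$X\mapsto X-(\mathcal M_k-\mathbf 1)^{-1}\big(\mathcal P_\delta(X)-X\big)$$
is a contraction of this ball into itself. Its fixed point is a periodic solution whose configuration is within $O(\delta)$ of $\mathcal G$.

It remains to check the ground force. In a window and before the actual touchdown, $\nu^\delta-\nu^*(t_i^-)$ is a bounded multiple of $\nu_i-\nu^*(t_i^-)$, up to $O(\delta)$. By Step 1, this vector does not change the pre-impact force. So the force is within $O(\delta)$ of its value on $\mathcal G$ at $t_i^-$. The same argument applies after the touchdown, with $t_i^+$. All strict constraints of Definition 2 persist, and the three conclusions follow for small $\delta$. ∎

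## References

[1] M. A. Aizerman and F. R. Gantmacher. Determination of stability by linear approximation of a periodic solution of a system of differential equations with discontinuous right-hand sides. *Quart. J. Mech. Appl. Math.*, 11(4):385–398, 1958.

[2] A. Bressan and F. Rampazzo. Moving constraints as stabilizing controls in classical mechanics. *Arch. Rational Mech. Anal.*, 196:97–141, 2010.

[3] C. Chevallereau, H. Razavi, D. Six, Y. Aoustin, and J. Grizzle. Self-synchronization and self-stabilization of 3D bipedal walking gaits. arXiv:1702.07312, 2017.

[4] M. J. Coleman, M. Garcia, K. Mombaur, and A. Ruina. Prediction of stable walking for a toy that cannot stand. *Phys. Rev. E*, 64:022901, 2001.

[5] G. Council, S. Yang, and S. Revzen. Deadbeat control with (almost) no sensing in a hybrid model of legged locomotion. In *Int. Conf. on Advanced Mechatronic Systems*, pages 475–480, 2014.

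[6] J. W. Grizzle, C. Chevallereau, R. W. Sinnet, and A. D. Ames. Models, feedback control, and open problems of 3D bipedal robotic walking. *Automatica*, 50(8):1955–1988, 2014.

[7] S. Kolathaya. Local stability of PD controlled bipedal walking robots. *Automatica*, 114, 2020. arXiv:2001.00145.

[8] S. Kolathaya, A. Hereid, and A. D. Ames. Time dependent control Lyapunov functions and hybrid zero dynamics for stable robotic locomotion. In *American Control Conference*, pages 3916–3921, 2016.

[9] S. Kolathaya, J. Reher, and A. D. Ames. Input to state stability of bipedal walking robots: Application to DURUS. arXiv:1801.00618, 2018.

[10] A. D. Kuo. Stabilization of lateral motion in passive dynamic walking. *Int. J. Robotics Research*, 18(9):917–930, 1999.

[11] T. McGeer. Passive dynamic walking. *Int. J. Robotics Research*, 9(2):62–82, 1990.

[12] K. D. Mombaur, H. G. Bock, J. P. Schlöder, and R. W. Longman. Open-loop stable solutions of periodic optimal control problems in robotics. *ZAMM*, 85(7):499–515, 2005.

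[13] S. Schaal and C. G. Atkeson. Open loop stable control strategies for robot juggling. In *IEEE Int. Conf. on Robotics and Automation*, 1993.

[14] A. Seyfarth, H. Geyer, and H. Herr. Swing-leg retraction: a simple control model for stable running. *J. Experimental Biology*, 206(15):2547–2555, 2003.

[15] E. D. Sontag. Input to state stability: Basic concepts and results. In *Nonlinear and Optimal Control Theory*, pages 163–220. Springer, 2008.

[16] S. Veer, Rakesh, and I. Poulakakis. Poincaré analysis of hybrid periodic orbits of systems with impulse effects under external inputs. arXiv:1712.03291, 2017.

[17] J. von Neumann. *Functional Operators, Vol. II*. Princeton University Press, 1950.

[18] E. R. Westervelt, J. W. Grizzle, C. Chevallereau, J. H. Choi, and B. Morris. *Feedback Control of Dynamic Bipedal Robot Locomotion*. CRC Press, 2007.

[19] W. Yang and M. Posa. Impact invariant control with applications to bipedal locomotion. arXiv:2103.06907, 2021.

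[20] J. Zhu, N. J. Kong, G. Council, and A. M. Johnson. Hybrid event shaping to stabilize periodic hybrid orbits. arXiv:2110.01123, 2021.
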